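\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{Learning the clock of a subordinated Wright-Fisher prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subordinated Wright-Fisher prior is a Wright-Fisher diffusion run with a random clock, which acts as a hyper-prior. We determine when, and how fast, the law of the clock can be learned from data. One signal is not enough: every subordinator whose L\'evy measure is not singular generates exactly the same prior as infinitely many others, some with bounded jumps. Two signals sharing a clock always identify it. Given multinomial samples of size $m$ at $N$ times, the minimax error in the L\'evy measure is then $L^{-1+o(1)}$, where $L=\min\{(m\log N)^{2/3},\log N\}$. The finer behaviour is arithmetic. The error has order $1/L$ for almost all mutation rates, but for rational rates it is larger by a factor $\exp\{\Theta(\sqrt{\log L})\}$, which a third signal removes. For fixed $m$, a Dirichlet process hyper-prior attains these rates.
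\end{abstract}

\section{Introduction}

The Wright-Fisher (WF) diffusion is a standard prior for a probability vector that changes in time. It is reversible with respect to a Dirichlet distribution and, under multinomial sampling, its filtering distributions are finite mixtures of Dirichlet distributions \cite{PR}. Judd and Span\`o \cite{JS} enlarged this model by running the diffusion $X$ with an independent random clock $S$. Their \emph{subordinated Wright-Fisher} (sWF) prior $\wt X=X\circ S$ can have jumps or long memory, and remains conjugate. They interpret the law of $S$ as a hyper-prior and, taking that law as given, compute posterior distributions for the signal and for the clock.

The law of the clock carries everything that distinguishes a sWF prior from a diffusion, and it is rarely known in advance. In this paper we ask whether data can reveal it. We allow $d\geq1$ independent WF diffusions to be run with the same clock. The case $d=1$ is the model of \cite{JS}. The case $d\geq 2$ describes several categorical time series with a common operational time. In genetics it describes unlinked loci in a population with recurrent bottlenecks, whose strengths are the jumps of $S$ \cite{BBMST,GMS}.

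\subsubsection*{One signal or two}

A time-changed Brownian motion determines the law of its clock, and so does a time-changed L\'evy process \cite{BS,SV}. A process with discrete spectrum reveals the Laplace exponent of a subordinator only at its eigenvalues. This was observed by Guo and Li \cite{GL}, who went on to study parametric families. The WF eigenvalues grow like $n^2/2$, so they fail the M\"untz condition. Myers, Fefferman and Patterson \cite{MFP} used this failure to construct different population size histories with the same allele frequency spectrum. Bhaskar and Song \cite{BhS} restored uniqueness in that problem by bounding the number of oscillations.

We show that for sWF priors the obstruction affects the law of the entire process, and every clock whose L\'evy measure has an absolutely continuous part (Theorem \ref{thm one}). The stable, gamma and inverse Gaussian clocks are therefore not identifiable. The cause is parent-independent mutation, the assumption behind Dirichlet conjugacy: any other mutation matrix identifies every subordinator (Proposition \ref{prop exceptions}). A second signal removes the obstruction and keeps conjugacy. Two signals identify every clock, Markovian or not (Theorem \ref{thm two}).

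\subsubsection*{Rates and the arithmetic of the spectrum}

Our main result, Theorem \ref{thm rates}, gives the minimax rate for estimating the L\'evy measure from multinomial data. The eigenvalues of two signals are shifted sums of two squares, and what matters is how many of them are distinct. For rational mutation rates there are only just enough, by Landau's theorem \cite{Landau}. The rate is then slower than for typical mutation rates, and for Jeffreys or uniform marginals it involves the Landau-Ramanujan constant. Theorem \ref{thm post} shows that a Bayesian posterior attains the rates.

The closest quantitative results concern other models. Belomestny and Schoenmakers \cite{BS} obtain minimax rates for the law of a random time at which a L\'evy process is observed. There the Laplace transform is accessible along a whole curve. Terhorst and Song \cite{TS} prove a logarithmic lower bound for estimating a population size history from the frequency spectrum, without a matching upper bound. Our use of Blaschke products to measure what a set of exponents can resolve goes back to Newman's M\"untz-Jackson theorem \cite{New74}.

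\subsection{Structure of the paper}

Section \ref{sec model} recalls the spectrum and the dual process of sWF priors. Identifiability is treated in Section \ref{sec ident}, minimax rates in Section \ref{sec rates} and posterior contraction in Section \ref{sec post}. All proofs are in the Appendix.

\section{Wright-Fisher signals with a common clock}\label{sec model}

The WF diffusion on the simplex $\Delta_K$, $K\geq2$, with mutation parameter $\theta\in(0,\infty)^K$ has generator
\begin{equation}\label{eq gen}
{\cal L}=\frac12\sum_{i}(\theta_i-|\theta|x_i)\frac{\partial}{\partial x_i}+\frac12\sum_{i,k}x_i(\delta_{ik}-x_k)\frac{\partial^2}{\partial x_i\partial x_k},
\end{equation}
where $|\theta|=\sum_i\theta_i$. It is reversible for the Dirichlet distribution $\D_\theta$. Let $X=(X_1,\ldots,X_d)$ consist of independent WF diffusions with known parameters $\theta^{(j)}$, and write $\vartheta_j=|\theta^{(j)}|$ for the total mutation rates. Unless otherwise stated, $X(0)$ has the stationary law $\D=\bigotimes_j\D_{\theta^{(j)}}$.

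The semigroup $({\cal T}_s)$ of $X$ is diagonalised by orthonormal polynomials \cite{GS}. Those of degree $n_j$ in the $j$-th signal have eigenvalue $e^{-s\lambda_{\bs n}}$, where
\[
\lambda_{\bs n}=\frac12\sum_{j=1}^d n_j(n_j+\vartheta_j-1),\qquad \bs n\in\Z_+^d .
\]
Their number $D_{\bs n}$ grows at most polynomially. One of them is a product $e_{\bs n}$ of orthonormal Jacobi polynomials in the type-1 frequencies of the $d$ signals. Let $\Sigma$ be the \emph{set} of positive values of $\lambda_{\bs n}$, and let $\lambda_*=\min\Sigma=\min_j\vartheta_j/2$.

A \emph{clock} is a finite, non-decreasing, right-continuous process $S$ with $S(0)=0$, independent of $X$. We put $\wt X(t)=X(S(t))$. If $S$ is a subordinator with drift $\beta$ and L\'evy measure $\nu$, its Laplace exponent is
\[
\psi(\lambda)=\beta\lambda+\int_0^\infty(1-e^{-\lambda s})\,\nu(\dif s),
\]
and $(1\wedge\lambda)\psi(1)\leq\psi(\lambda)\leq(1\vee\lambda)\psi(1)$. In this case $\wt X$ is a reversible Markov process. Its time-one operator $P_\psi$ has the same eigenfunctions, with eigenvalues $\rho_{\bs n}=e^{-\psi(\lambda_{\bs n})}$. Hence two subordinators give the same transition function if and only if their exponents agree on $\Sigma$.

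The data are $Y_0,\ldots,Y_{N-1}$. Here $Y_i$ consists of $m$ categorical draws from each of $\wt X_1(i),\ldots,\wt X_d(i)$, all conditionally independent given $\wt X$. This is equivalent to observing multinomial counts. We write $\Prb_\psi$ for the law of the data. Any other regular spacing of the sampling times amounts to multiplying $\psi$ by a constant.

\subsection{Dual process}

The dual of one WF diffusion is a death process on $\Z_+^K$. When it has $k$ individuals, a uniformly chosen one is removed at rate $\lambda_k=k(k+|\theta|-1)/2$. If $q_{\bs z,\bs l}(s)$ are its transition probabilities, the diffusion started from $\D_{\theta+\bs z}$ has law $\sum_{\bs l}q_{\bs z,\bs l}(s)\D_{\theta+\bs l}$ at time $s$ \cite{PR}. Alternating this identity with Dirichlet conjugacy, as in the filter of \cite{JS}, shows that the output of Algorithm \ref{alg dual} has law $\Prb_\psi$.

\begin{algorithm}
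\caption{Generating the data from the dual}\label{alg dual}
\begin{algorithmic}[1]
\State Set $\bs z_j\gets\bs 0$ for $j=1,\ldots,d$.
\For{$i=0,\ldots,N-1$}
\State For each $j$, make $m$ draws from a P\'olya urn with weights $\theta^{(j)}+\bs z_j$.
\State Record the draws as $Y_i$ and add their counts to $\bs z_1,\ldots,\bs z_d$.
\State Sample $s\sim S(1)$ and run the $d$ death processes independently for time $s$.
\EndFor
\end{algorithmic}
\end{algorithm}

The probability $q_{\bs z,\bs l}(s)$ is a hypergeometric weight times
\[
\lambda_{|\bs l|+1}\cdots\lambda_{|\bs z|}\sum_{k=|\bs l|}^{|\bs z|}e^{-\lambda_ks}\prod_{|\bs l|\leq i\leq|\bs z|,\ i\neq k}(\lambda_i-\lambda_k)^{-1}.
\]
This gives the following property.
\begin{itemize}
\item[(D)] While $|\bs z_j|\leq n$ for all $j$, the transition probabilities of step 5 are linear combinations of the $\rho_{\bs k}$ with $\bs k\in\{0,\ldots,n\}^d$. The coefficients do not depend on $\psi$ and are bounded by $(Cn)^{Cn}$.
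\end{itemize}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $N$, and depend on $m$ only when $m$ is declared fixed.

\section{Identifiability of the clock}\label{sec ident}

\subsection{One signal}

\begin{thm}\label{thm one}
Let $d=1$ and let $S$ be a subordinator with characteristics $(\beta,\nu)$. Suppose that the absolutely continuous part of $\nu$ charges $(0,b)$ for some $b<\infty$. Then there is $\epsilon>0$ with the following property. Every measure on $[b,\infty)$ within $\epsilon$ of $\nu|_{[b,\infty)}$ in total variation norm is the restriction of a L\'evy measure $\bar\nu$ such that the subordinator $\bar S$ with characteristics $(\beta,\bar\nu)$ satisfies
\[
X\circ\bar S\overset{\rm law}{=}X\circ S\qquad\text{for every initial distribution of }X.
\]
\end{thm}

\begin{rmk}
(i) The far tail of $\nu$ can be deleted, or replaced by any other sufficiently remote tail. For stable, gamma and inverse Gaussian clocks, $b$ can be arbitrarily small.

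(ii) In particular, a stable clock $S$ is equivalent to a clock $\bar S$ with bounded jumps. The two models have the same marginal likelihood and the same filter. Yet for every data set the posterior mean of $S(1)$ is infinite and that of $\bar S(1)$ is finite. Indeed, the likelihood given $S(1)=s$ is bounded and has a positive limit as $s\to\infty$.

(iii) The proof also applies to the exponents $\binom k2$. Thus the law of a subordinated Kingman coalescent, for all sample sizes, does not determine the distribution of bottleneck strengths.
\end{rmk}

The next result shows why some hypothesis on $\nu$ is needed, why the ambiguity goes unnoticed in the usual parametric families, and where it comes from.

\begin{prop}\label{prop exceptions}
Let $d=1$ and let $S,\bar S$ be subordinators such that $X\circ S$ and $X\circ\bar S$ have the same transition function. Then $S$ and $\bar S$ have the same law in each of the following cases.
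\begin{itemize}
\item[(a)] The L\'evy measure of $S$ has finite support.
\item[(b)] Both L\'evy measures have completely monotone densities.
\item[(c)] The drift in \eqref{eq gen} is replaced by $\sum_i(xU)_i\,\partial/\partial x_i$, where the mutation rate matrix $U$ is not parent-independent. That is, $U_{ik}\neq U_{jk}$ for some distinct $i,j,k$.
\end{itemize}
\end{prop}

\subsection{Two signals}

Replicates with independent clocks do not help, since each has the same law under $S$ and $\bar S$. Sharing the clock does.

\begin{thm}\label{thm two}
Let $d\geq2$, with arbitrary mutation parameters.
\begin{itemize}
\item[(i)] The law of $X\circ S$ determines the law of $S$ among all clocks.
\item[(ii)] Among subordinators, the law of $S$ is determined by the law of $(Y_i)_{i\geq0}$, even when $m=1$.
\end{itemize}
\end{thm}

\section{Minimax rates}\label{sec rates}

Fix $M\geq2$ and let $\B$ be the class of all Laplace exponents with $1/M\leq\psi(1)\leq M$. No smoothness is assumed. For a range of jump sizes $0<a<T<\infty$, we compare L\'evy measures by the local Wasserstein distance
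\[
W(\psi,\bar\psi)=\sup\left\{\Big|\int f\dif\nu-\int f\dif\bar\nu\Big|:\ f\text{ is 1-Lipschitz and vanishes outside }[a,T]\right\}.
\]
Define
\[
\Rk=\Rk_{N,m}=\inf_{\hat\psi}\sup_{\psi\in\B}\E_\psi W(\hat\psi,\psi),\qquad L=\min\{(m\log N)^{2/3},\ \log N\},
\]
where the infimum is over all estimators.

Write $\|t\|$ for the distance from a real number $t$ to $\Z$. We call $t$ \emph{Diophantine} if $\|qt\|\geq cq^{-b}$ for some $b,c>0$ and all integers $q\geq1$. Almost all numbers, and all algebraic irrationals, are Diophantine. Landau's theorem \cite{Landau} states that the number of integers up to $x$ that are sums of two squares is asymptotic to $\mathsf b\,x/\sqrt{\log x}$, where $\mathsf b=0.7642\ldots$

\begin{thm}\label{thm rates}
The following hold as $N\to\infty$, uniformly in $m\geq1$.
\begin{itemize}
\item[(i)] If $d=1$, then $\Rk$ stays bounded away from zero. For $a=T/2$ and $T\leq1$, one has $\lim_N\Rk_{N,m}\asymp T$, with constants independent of $T$.
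\item[(ii)] If $d=2$, then $c/L\leq\Rk\leq L^{-1+o(1)}$. If $\vartheta_1$ or $\vartheta_2$ is Diophantine, then $\Rk\asymp1/L$.
\item[(iii)] If $d=2$ and $\vartheta_1,\vartheta_2$ are rational, then $\log(L\Rk)\asymp\sqrt{\log L}$. If $\vartheta_1=\vartheta_2\in\{1,2\}$, then
\[
\Rk=\frac1L\exp\left\{\Big(\frac{T}{4\mathsf b}+o(1)\Big)\sqrt{\log L}\right\}.
\]
\item[(iv)] If $d\geq3$, then $c/\log N\leq\Rk\leq C/L$. Moreover $\Rk\asymp1/L$ if $m\geq\sqrt{\log N}$ or if all the $\vartheta_j$ are rational.
\end{itemize}
\end{thm}

\begin{rmk}
(i) For $a=T/2$ and small $T$, the class $\B$ has $W$-diameter of order one. Part (i) therefore says that one signal resolves jumps of size $T$ to a relative precision of order $T$, and no better.

(ii) The explicit case of part (iii) covers two-type signals with Beta$(\frac12,\frac12)$ or uniform marginals.

(iii) Two cases are not settled beyond the stated bounds. One is $d=2$ when neither rate is Diophantine and one is irrational. The other is $d\geq3$ with an irrational rate and $m=o(\sqrt{\log N})$.
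\end{rmk}

\subsection{The resolution of a set of eigenvalues}

The proof has a statistical half and an analytic half. The statistical half shows that the data reveal $\psi$ accurately on $\Sigma\cap(0,cL]$, while for clocks with unit drift they say almost nothing about $\psi$ beyond $CL$. The exponent $2/3$ comes from the dual. To involve an eigenvalue of order $n^2$, Algorithm \ref{alg dual} must accumulate $n$ individuals over $n/m$ steps against a death rate of order $n^2$. This has probability about $e^{-cn^3/m}$.

The analytic half determines what the values of $\psi$ on a set $\Gamma\subset(0,\infty)$ say about $\nu$. Put
\[
\tau_\Gamma(y)=\sum_{\lambda\in\Gamma}\frac{2\lambda}{\lambda^2+y^2}.
\]
Features of $\nu$ at scale $1/y$ turn out to be visible at jump sizes below $\tau_\Gamma(y)$ and invisible above it. Call $\Gamma$ \emph{$\epsilon$-separated} if its points are at least $\epsilon$ apart.

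\begin{prop}\label{prop res}
Let $0<\eta<T-a$. There are constants $c,C,y_0$, depending only on $a,T,M,\eta$, such that the following hold for every finite set $\Gamma\subset(0,\infty)$.
\begin{itemize}
\item[(i)] Suppose that $\Gamma\subset(0,\Lambda]$ is $\epsilon$-separated, $y\geq1$ and $\tau_\Gamma(y)\geq T+\eta$. If $\psi(1),\bar\psi(1)\leq M$ and $|\psi-\bar\psi|\leq\delta$ on $\Gamma$, then
\[
W(\psi,\bar\psi)\leq C/y+C\delta\,e^{4\Lambda/\epsilon+(T+1)y}.
\]
\item[(ii)] Suppose that $y\geq y_0$, $\Gamma\subset[y^{-2},\infty)$ and $\tau_\Gamma(y)\leq T-\eta$. Then there are exponents $\psi_+,\psi_-$ with drift $1$ and $\int s\,\nu_\pm(\dif s)\leq1$, hence in $\B$, which agree on $\Gamma$ and satisfy $W(\psi_+,\psi_-)\geq c/y$.
\end{itemize}
\end{prop}

\section{Posterior inference for the law of the clock}\label{sec post}

With the substitution $u=e^{-s}$, every $\psi\in\B$ can be written as
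\begin{equation}\label{eq param}
\psi(\lambda)=\xi\int_{[0,1]}k_\lambda(u)\,G(\dif u),\qquad k_\lambda(u)=\frac{1-u^\lambda}{1-u},\quad k_\lambda(1)=\lambda .
\end{equation}
Here $\xi=\psi(1)$ and $G$ is a probability measure whose mass at $1$ accounts for the drift. Let $\Pi$ be the hyper-prior under which $\xi$ is uniform on $[1/M,M]$ and, independently, $G$ is a Dirichlet process whose base measure is Lebesgue measure on $[0,1]$. It does not depend on $N$, $m$, $a$, $T$ or the mutation rates.

\begin{thm}\label{thm post}
Fix $m\geq1$ and $d\geq 2$. There is a sequence $\varepsilon_N$, satisfying all the upper bounds stated for $\Rk_{N,m}$ in Theorem \ref{thm rates}, such that
\[
\sup_{\psi_0\in\B}\E_{\psi_0}\,\Pi\big(W(\psi,\psi_0)>\varepsilon_N\mid Y_0,\ldots,Y_{N-1}\big)\longrightarrow0 .
\]
\end{thm}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
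\renewcommand{\thesection}{A-\arabic{section}}

\section{Three lemmas}

The first lemma recovers eigenvalues from short stretches of data. For an integer $n\geq1$ put $r=\lceil n/m\rceil$. A \emph{pattern} records, at $2r+2$ consecutive times and for each signal, which of the first $m\wedge n$ draws are of type 1. There are at most $2^{6dn}$ patterns. Let $\Q_\psi$ be the law of a pattern.

\begin{lem}\label{lem stab}
If $\psi(1),\bar\psi(1)\leq M$, then for every $\lambda\in\Sigma$ with $\lambda\leq n^2/2$,
\[
|\psi(\lambda)-\bar\psi(\lambda)|^2\leq e^{Cn^2r}\,\|\Q_\psi-\Q_{\bar\psi}\|_1 .
\]
\end{lem}

\begin{proof}
Such a $\lambda$ equals $\lambda_{\bs k}$ for some $\bs k\in\{0,\ldots,n\}^d$. For all these indices, $\rho_{\bs k}$ and its counterpart $\bar\rho_{\bs k}$ are at least $e^{-Cn^2}$. Order indices coordinatewise. For a statistic $H$ write $UH=\E_\psi[H(Y_0,Y_1,\ldots)\mid\wt X(0)=\cdot\,]$, and define $\bar U$ likewise from $\bar\psi$. We first construct statistics with $UH_{\bs k}=e_{\bs k}$.

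Let $H_{\bs0}=1$. For $\bs k\neq\bs0$ put $u_j=k_j\wedge m$ and $\bs k^-=\bs k-\bs u$. Let $I_{\bs u}(Y_0)$ indicate that, for each $j$, the first $u_j$ draws from signal $j$ are of type 1. Its conditional mean is the monomial $x^{\bs u}$ in the type-1 frequencies. Expand
\[
x^{\bs u}e_{\bs k^-}=\sum_{\bs l\leq\bs k}c_{\bs l}e_{\bs l}.
\]
Then $|c_{\bs l}|\leq1$. The coefficient $c_{\bs k}$ is a product of $|\bs u|$ off-diagonal Jacobi recurrence coefficients. These are positive and tend to $1/4$, so $c_{\bs k}\geq e^{-Cn}$. Define
\[
H_{\bs k}=\frac1{c_{\bs k}}\Big(\frac{1}{\rho_{\bs k^-}}I_{\bs u}(Y_0)\,H_{\bs k^-}(Y_1,Y_2,\ldots)-\sum_{\bs l<\bs k}c_{\bs l}H_{\bs l}\Big).
\]
Put $r(\bs k)=\lceil\max_jk_j/m\rceil$, so that $r(\bs k^-)=r(\bs k)-1$. Induction on $|\bs k|$ gives three facts.
\begin{itemize}
\item $H_{\bs k}$ depends only on $Y_0,\ldots,Y_{r(\bs k)-1}$, and $UH_{\bs k}=e_{\bs k}$.
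\item For a large enough constant $C_0$, $\|H_{\bs k}\|_\infty\leq\exp\{C_0(n^2r(\bs k)+n|\bs k|)\}\leq e^{Cn^2r}$.
\item $\bar UH_{\bs k}$ is $\omega_{\bs k}e_{\bs k}$ plus a combination of the $e_{\bs l}$ with $\bs l<\bs k$, where $\omega_{\bs 0}=1$ and $\omega_{\bs k}=\omega_{\bs k^-}\bar\rho_{\bs k^-}/\rho_{\bs k^-}$. Hence $\omega_{\bs k}\geq e^{-Cn^2r}$.
\end{itemize}
Extend the data to a two-sided stationary sequence. For $t=1,2,3$ let
\[
V_t=H_{\bs k}(Y_0,Y_{-1},\ldots)\,H_{\bs k}(Y_t,Y_{t+1},\ldots),
\]
and put $V=V_3-2\rho_{\bs k}V_2+\rho_{\bs k}^2V_1$. This is a function of one pattern, bounded by $e^{Cn^2r}$. By reversibility and the Markov property, $\E_{\bar\psi}V_t=\langle v,P_{\bar\psi}^tv\rangle$ in $L^2(\D)$, where $v=\bar UH_{\bs k}$. Therefore
\[
\E_{\bar\psi}V=\langle v,P_{\bar\psi}(P_{\bar\psi}-\rho_{\bs k})^2v\rangle\geq\omega_{\bs k}^2\,\bar\rho_{\bs k}(\bar\rho_{\bs k}-\rho_{\bs k})^2 .
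\]
The same identity under $\psi$ gives $\E_\psi V=0$. Thus $(\bar\rho_{\bs k}-\rho_{\bs k})^2\leq e^{Cn^2r}\|\Q_\psi-\Q_{\bar\psi}\|_1$. Passing to logarithms costs another factor $e^{Cn^2}$.
\end{proof}

The second lemma shows that eigenvalues beyond order $L$ cannot be seen.

\begin{lem}\label{lem close}
There is a constant $C_1$ such that the following holds for large $N$ and all $m$. Let $\psi_+,\psi_-\in\B$ have drift $1$. Suppose that they agree on $\Sigma\cap(0,C_1L]$, or that they differ by at most $N^{-2}$ on $\Sigma$. Then $\Rk\geq W(\psi_+,\psi_-)/4$.
\end{lem}

\begin{proof}
By Le Cam's two-point bound it suffices to show that the total variation distance between $\Prb_{\psi_+}$ and $\Prb_{\psi_-}$ is at most $1/2$.

Both signals are $\D$-stationary. Change their transition kernels one step at a time, and bound the $L^1(\D\otimes\D)$ distance of the transition densities by their $L^2$ distance. Since $\psi_\pm(\lambda)\geq\lambda$, this gives
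\[
\|\Prb_{\psi_+}-\Prb_{\psi_-}\|_1\leq N\Big(\sum_{\bs n}D_{\bs n}e^{-2\lambda_{\bs n}}\min\{1,|\psi_+(\lambda_{\bs n})-\psi_-(\lambda_{\bs n})|^2\}\Big)^{1/2}.
\]
Under the second hypothesis this is $O(1/N)$. Under the first it is $O(Ne^{-C_1L/2})$, which suffices when $L=\log N$ and $C_1>2$.

It remains to treat the first hypothesis when $m<\sqrt{\log N}$, so that $L=(m\log N)^{2/3}$ and $m\leq\sqrt L$. Let $n=\lceil 8\sqrt L\rceil$. For $C_1$ large, the exponents agree at all $\lambda_{\bs k}$ with $\bs k\in\{0,\ldots,n\}^d$. By (D), the two runs of Algorithm \ref{alg dual} can be coupled to coincide until some $|\bs z_j|$ exceeds $n$.

Suppose this first happens at step $i$, and put $h=\lfloor n/(2m)\rfloor\geq n/(4m)$. Only $m$ individuals are added per step. So $i\geq h$, and throughout the preceding $h$ death periods $|\bs z_j|$ stayed above $n/2$ while fewer than $hm\leq n/2$ deaths occurred. These periods have total operational length at least $h$, because the drift is $1$. During them the death rate is at least $n^2/16$. For given $i$ and $j$, the event therefore has probability at most
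\[
\Prb\big(\text{Poisson}(hn^2/16)\leq n/2\big)\leq2^{n/2}e^{-hn^2/32}\leq e^{-n^3/(256m)}\leq N^{-2}
\]
for large $N$. A union bound over $i$ and $j$ completes the proof.
\end{proof}

The third lemma counts distinct eigenvalues. Much finer information on their near-coincidences is known under stronger Diophantine assumptions \cite{Mar}, but an elementary bound is enough here.

\begin{lem}\label{lem count}
\begin{itemize}
\item[(a)] If $d=1$, then $\tau_\Sigma(y)\asymp y^{-1/2}$ for $y\geq1$.
\item[(b)] Let $T'>0$. Suppose that $d\geq3$, or that $d=2$ and some $\vartheta_j$ is Diophantine. Then there is $c\in(0,1)$ such that, for large $\Lambda$, some $1$-separated set $\Gamma\subset\Sigma\cap(0,\Lambda]$ has $\tau_\Gamma(c\Lambda)\geq T'$. If $d=2$ and some $\vartheta_j$ is irrational, the same holds with $\Lambda^{1-\epsilon}$ in place of $c\Lambda$, for every $\epsilon\in(0,1)$.
\item[(c)] Let $d=2$ with $\vartheta_1,\vartheta_2$ rational. There are constants $0<\kappa_-\leq\kappa_+<\infty$ such that, for fixed $v>0$ and $\Lambda\to\infty$,
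\[
2\kappa_-v-o(1)\leq\tau_{\Sigma\cap(0,\Lambda]}\big(\Lambda e^{-v\sqrt{\log\Lambda}}\big)\leq2\kappa_+v+o(1).
\]
If $\vartheta_1=\vartheta_2\in\{1,2\}$, then $\kappa_\pm=2\mathsf b$.
\end{itemize}
In particular, $\sum_{\lambda\in\Sigma}1/\lambda=\infty$ whenever $d\geq2$.
\end{lem}

\begin{proof}
Part (a) follows from $\lambda_n\asymp n^2$ by splitting the sum at $n=\sqrt y$. The last assertion follows from (b) and (c), since $\tau_\Gamma(y)\leq\sum_{\lambda\in\Gamma}2/\lambda$.

(b) Discarding signals only shrinks $\Sigma$, so assume $d\in\{2,3\}$. Let $R$ be a large power of $8$. For $\bs n\in[R,2R)^d$ we have $\lambda_{\bs n}\in[dR^2/4,4dR^2]$. Let $E_R$ be the number of pairs $\bs n,\bs n'$ in this box with $|\lambda_{\bs n}-\lambda_{\bs n'}|\leq1$. By Cauchy-Schwarz, the values $\lambda_{\bs n}$ occupy at least $R^{2d}/E_R$ of the intervals $[k,k+1)$. They therefore contain a $1$-separated set $\Gamma_R$ with at least half that many points, and
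\begin{equation}\label{eq scale}
\tau_{\Gamma_R}(y)\geq cR^{2d-2}/E_R\qquad\text{for }y\leq R^2.
\end{equation}

To bound $E_R$, write $\bs n-\bs n'=g\bs p\neq\bs0$ with $g\geq1$ and $\bs p$ a primitive integer vector. Put $\bs k=\bs n+\bs n'$ and $\alpha_j=\vartheta_j-1$. Then
\[
2(\lambda_{\bs n}-\lambda_{\bs n'})=g(\bs p\cdot\bs k+\bs p\cdot\bs\alpha).
\]
For a counted pair with given $\bs p$, the integer $\bs p\cdot\bs k$ thus takes at most five values. Moreover $g\leq\min\{R/|\bs p|_\infty,\,2/\|\bs p\cdot\bs\alpha\|\}$.

Each value of $\bs p\cdot\bs k$ arises from at most $(3R)^{d-1}/|\bs p|_\infty$ vectors $\bs k\in[2R,4R)^d$. Indeed, say $|p_d|=|\bs p|_\infty\leq R$. Then $k_d$ is determined by the other coordinates. These obey a linear congruence modulo $p_d$, which by primitivity is satisfied by a fraction $1/|p_d|$ of the residue vectors. Hence
\[
E_R\leq R^d+CR^{d-1}Z_R,\qquad Z_R=\sum_{0<|\bs p|_\infty\leq R}\frac1{|\bs p|_\infty}\min\Big\{\frac R{|\bs p|_\infty},\frac1{\|\bs p\cdot\bs\alpha\|}\Big\}.
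\]
For $d=3$, the first entry of the minimum gives $Z_R=O(R^2)$, so $E_R=O(R^4)$.

For $d=2$, assume that $\vartheta_1$ is irrational and put $\omega(Q)=\min_{1\leq q\leq Q}\|q\vartheta_1\|>0$. Consider a shell $H/2<|\bs p|_\infty\leq H$, where $H\leq R$ is a power of $2$, and an integer $1\leq Q\leq H$. Cover the shell by $O(H^2/Q)$ runs of $Q$ consecutive values of $p_1$ with $p_2$ fixed. In each run at most one point has $\|\bs p\cdot\bs\alpha\|<\omega(Q)/2$. So the shell contributes at most
\[
C\big(R/Q+H/\omega(Q)\big)
\]
to $Z_R$. Keeping $Q$ fixed gives $Z_R\leq CR(\log R)/Q+O_Q(R)$. As $Q$ is arbitrary, $E_R=o(R^2\log R)$. If $\omega(Q)\geq cQ^{-b}$, choose instead $Q=\lfloor\min\{H,(R/H)^{1/(b+1)}\}\rfloor$. The shell then contributes at most $CR\,(H^{-1}+(H/R)^{1/(b+1)})$. Summing over $H$ gives $E_R=O(R^2)$.

Let $\Gamma$ be the union of the sets $\Gamma_R$ with $y\leq R^2\leq\Lambda/(4d)$. It is $1$-separated. When $E_R=O(R^{2d-2})$, each scale contributes at least a fixed positive amount in \eqref{eq scale}, so $y=c\Lambda$ works for small $c$. In the remaining case take $y=\Lambda^{1-\epsilon}$. The number of scales is then of order $\log\Lambda$, and the contribution of each, multiplied by $\log\Lambda$, tends to infinity uniformly.

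(c) Choose an integer $q\geq1$ such that $r_j=q(\vartheta_j-1)/2$ is an integer for $j=1,2$. Then
\begin{equation}\label{eq squares}
2q^2\lambda_{\bs n}+r_1^2+r_2^2=(qn_1+r_1)^2+(qn_2+r_2)^2.
\end{equation}
Let $A(x)=\#(\Sigma\cap(0,x])$, and let $\kappa_-,\kappa_+$ be the lower and upper limits of $A(x)\sqrt{\log x}/x$. Landau's theorem gives $\kappa_+<\infty$.

The sums of two squares divisible by a prime $p$ are exactly $p^2$ times the sums of two squares if $p\equiv3\pmod4$, and $p$ times them otherwise. By inclusion-exclusion, a positive proportion of all sums of two squares are coprime to $q$. Write such a number as $u=|\gamma|^2$ with $\gamma\in\Z[i]$, so that $\gamma$ is invertible modulo $q$. The solutions $\zeta$ of $\zeta\gamma\equiv r_1+ir_2\pmod q$ form a coset of $q\Z[i]$. Every sector of angle $\pi/4$ contains a non-zero point of this coset with $|\zeta|\leq5q$. Choose one with $\arg(\zeta\gamma)\in[\pi/8,3\pi/8]$. For large $u$, the number $|\zeta|^2u$ then has the form \eqref{eq squares} with $n_1,n_2\geq0$. The map $u\mapsto|\zeta|^2u\leq25q^2u$ is at most $25q^2$-to-one, so $\kappa_->0$.

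If $\vartheta_1=\vartheta_2=1$, then $2\Sigma$ is the set of positive sums of two squares. If $\vartheta_1=\vartheta_2=2$, then $8\lambda_{\bs n}+2=(2n_1+1)^2+(2n_2+1)^2$. In this case $4\lambda_{\bs n}+1$ ranges over the odd sums of two squares, which have proportion $1/2$. Both cases give $\kappa_\pm=2\mathsf b$.

Finally let $y=\Lambda e^{-v\sqrt{\log\Lambda}}$. Since $A(x)=o(x)$, both $A(y)/y$ and $\sum_{\lambda\in\Sigma,\,\lambda>y}y^2/\lambda^3$ tend to zero. Therefore
\[
\tau_{\Sigma\cap(0,\Lambda]}(y)=\sum_{\lambda\in\Sigma\cap(y,\Lambda]}\frac2\lambda+o(1)=2\int_y^\Lambda\frac{A(x)}{x^2}\dif x+o(1).
\]
The claim follows because $\int_y^\Lambda\dif x/(x\sqrt{\log x})\to v$.
\end{proof}

\section{Proofs}

We shall use Blaschke's uniqueness theorem. A bounded analytic function on $\{\Re z>0\}$ vanishes identically if its zeros, counted with multiplicity, satisfy $\sum\Re z/(1+|z|^2)=\infty$.

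\begin{proof}[Proof of Theorem \ref{thm one}]
We use the Remez-type inequality of Borwein and Erd\'elyi \cite{BE}. Let $0=\lambda_0<\lambda_1<\cdots$ satisfy $\sum_{n\geq1}1/\lambda_n<\infty$, and let $\ell>0$. Then there is $C$ such that
\[
\sup_{[0,u_0]}|p|\leq C\sup_E|p|
\]
for every $p$ in the span of the powers $u^{\lambda_n}$ and every set $E\subset[u_0,1]$ of Lebesgue measure at least $\ell$.

Choose a compact set $A\subset(0,b)$ of measure $|A|>0$ on which the density of the absolutely continuous part of $\nu$ is at least some $c_0>0$. Let $p$ be in the span of the functions $e^{-\lambda_ns}$, $n\geq0$. By Markov's inequality, $|p|\leq2\|p\|_{L^1(A)}/|A|$ on a subset of $A$ of measure at least $|A|/2$. Substituting $u=e^{-s}$ in the Remez-type inequality gives
\[
\sup_{s\geq b}|p(s)|\leq C_2\|p\|_{L^1(A)},
\]
with $C_2$ independent of $p$.

Put $\epsilon=c_0/C_2$. Let $\sigma$ be the prescribed measure minus $\nu|_{[b,\infty)}$, so that $\sigma$ has total variation norm at most $\epsilon$. Then $|\int p\dif\sigma|\leq c_0\|p\|_{L^1(A)}$. By the Hahn-Banach theorem there is a function $h$ on $A$ with $|h|\leq c_0$ and $\int_Aph\dif s=\int p\dif\sigma$ for all $p$. Hence $\bar\nu=\nu+\sigma-h\mathbf 1_A\dif s$ is a non-negative L\'evy measure. Taking $p=1-e^{-\lambda_ns}$ shows that the two exponents agree on $\Sigma$.
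\end{proof}

\begin{proof}[Proof of Proposition \ref{prop exceptions}]
(a) The drifts agree, since $\beta=\lim_n\psi(\lambda_n)/\lambda_n$. So $(\bar\psi-\psi)(\lambda)/\lambda$ is the Laplace transform of $s\mapsto\bar\nu(s,\infty)-\nu(s,\infty)$. This function is monotone between consecutive atoms of $\nu$, and thus changes sign finitely often. By Descartes' rule of signs for Laplace transforms, used in the same way in \cite{BhS}, the transform has finitely many positive zeros or vanishes identically. It vanishes on the infinite set $\Sigma$.

(b) The claim is trivial if $\psi\equiv0$. Otherwise $\psi(z)=\beta z+\int z(z+t)^{-1}\mu(\dif t)$ for a measure $\mu$ on $(0,\infty)$ \cite[Chapter 6]{SSV}, and $\psi$ maps $\mathbb C\setminus(-\infty,0]$ into itself. So $(1+\sqrt{\psi(w^2)})^{-1}$ is bounded and analytic for $\Re w>0$, and likewise for $\bar\psi$. These two functions agree at $w=\sqrt{\lambda_n}\asymp n$, hence everywhere.

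(c) Let ${\cal P}_n$ be the space of complex polynomials on $\Delta_K$ of degree at most $n$. It is invariant under ${\cal L}$. The quotient ${\cal P}_n/{\cal P}_{n-1}$ is the $n$-th symmetric power of $\mathbb C^K/\mathbb C\bs1$. On it, ${\cal L}$ acts as $-\binom n2$ plus the derivation induced by $U$. The matrix $U$ acts as a scalar on $\mathbb C^K/\mathbb C\bs1$ exactly when mutation is parent-independent. So it has two distinct eigenvalues there, or a non-trivial Jordan block. Its eigenvalues have non-positive real parts.

Suppose that $-\mu_1\neq-\mu_2$ are eigenvalues. Then $e^{-\psi}-e^{-\bar\psi}$ vanishes at $\binom n2+n\mu_2+k(\mu_1-\mu_2)$ for $0\leq k\leq n$. For large $n$ and $k|\mu_1-\mu_2|\leq n/4$, these points are all distinct.

Suppose instead that $Uv=-\mu v$ and $Uw=-\mu w+v$ in the quotient, with $v\neq0$. Put $z_n=\binom n2+n\mu$. Then $e^{s{\cal L}}w^n=e^{-sz_n}(w+sv)^n$ in ${\cal P}_n/{\cal P}_{n-1}$. For $n\geq2$, the transition function thus determines $\E[S(1)^ke^{-z_nS(1)}]$ for all $k\leq n$. So $e^{-\psi}-e^{-\bar\psi}$ has a zero of order at least $n+1$ at $z_n$.

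In both cases level $n$ contributes at least $c/n$ to the Blaschke sum, and $\psi=\bar\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm two}]
(i) Fix $0=t_0<\cdots<t_k$ and indices $\bs n_1,\ldots,\bs n_k$. Put $s_i=S(t_i)-S(t_{i-1})$ and $e_i=e_{\bs n_i}$. Each $e_i$ is non-zero $\D$-almost everywhere, so its products with bounded functions are dense in $L^2(\D)$. Given $\epsilon>0$, choose bounded functions $f_{k-1},\ldots,f_1$, in this order, such that
\[
\|f_ie_i-e_{i+1}\|_2\prod_{l>i}\|f_l\|_\infty\leq\epsilon .
\]
By reversibility,
\[
\E\Big[e_1(\wt X(0))\prod_{i=1}^{k-1}f_i(\wt X(t_i))\,e_k(\wt X(t_k))\,\Big|\,S\Big]=\langle{\cal T}_{s_k}f_{k-1}{\cal T}_{s_{k-1}}\cdots f_1{\cal T}_{s_1}e_1,\ e_k\rangle .
\]
The operators ${\cal T}_s$ are contractions, so the right side is within $k\epsilon$ of $\exp(-\sum_i\lambda_{\bs n_i}s_i)$. Hence the law of $\wt X$ determines the joint Laplace transform of $(s_1,\ldots,s_k)$ on $\Sigma^k$. By Lemma \ref{lem count} and Blaschke's theorem, applied to one variable at a time, it determines the whole transform.

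(ii) Apply Lemma \ref{lem stab} for every $n$, with $M$ large enough. Equal data laws force equal exponents on $\Sigma$, and Blaschke's theorem applies to $e^{-\psi}-e^{-\bar\psi}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop res}]
Let $B_\Gamma(z)=\prod_{\lambda\in\Gamma}(\lambda-z)/(\lambda+z)$. It has modulus one on the imaginary axis and at most one to the right of it.

(i) Let $f$ be a test function in the definition of $W$. Put $F(z)=\int f(s)e^{zs}\dif s$ and $w(z)=(1+z^2/y^2)^4$, a weight borrowed from \cite{New80}. Define
\[
f_y(s)=\frac1{2\pi i}\int_{-iy}^{iy}F(z)w(z)e^{-zs}\dif z=\int f(u)\,y\,k(y(s-u))\dif u,
\]
where $k(t)=(2\pi)^{-1}\int_{-1}^1(1-v^2)^4e^{-ivt}\dif v$. We have $\int k=1$ and $|k(t)|\leq C(1+|t|)^{-4}$. So $\|f-f_y\|_\infty\leq C/y$, and $|f_y'|\leq C/y$ on $[0,a/2]$. It follows that
\[
|f(s)-f_y(s)+f_y(0)|\leq C(s\wedge1)/y\qquad\text{for all }s\geq0.
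\]
Since $\beta+\int(s\wedge1)\dif\nu\leq2M$, Fubini's theorem gives
\begin{align}
\int f\dif\nu&=\beta f_y'(0)+\int(f_y(s)-f_y(0))\,\nu(\dif s)+O(1/y)\notag\\
&=-\frac1{2\pi i}\int_{-iy}^{iy}F(z)w(z)\psi(z)\dif z+O(1/y).\label{eq contour}
\end{align}

The function $h(z)=(\psi(z)-\bar\psi(z))/(1+z)$ is analytic for $\Re z>0$, continuous up to the boundary, and bounded by $C$. Let $\ell_1<\cdots<\ell_J$ be the points of $\Gamma$, and interpolate $h$ there by
\[
I(z)=\sum_{j=1}^Jh(\ell_j)\frac{B_{\Gamma\setminus\{\ell_j\}}(z)}{B_{\Gamma\setminus\{\ell_j\}}(\ell_j)}.
\]
By separation, for $\Re z\geq0$,
\[
|I(z)|\leq\delta\sum_{j=1}^J\frac{(2\Lambda/\epsilon)^{J-1}}{(j-1)!\,(J-j)!}=\delta\,\frac{(4\Lambda/\epsilon)^{J-1}}{(J-1)!}\leq\delta e^{4\Lambda/\epsilon}=:\delta'.
\]
The maximum principle for the bounded analytic function $(h-I)/B_\Gamma$ gives $|h|\leq C|B_\Gamma|+2\delta'$.

Subtract the two versions of \eqref{eq contour} and move the contour to the semicircle $|z|=y$, $x=\Re z\geq0$. There $|F(z)|\leq Te^{Tx}/y$ and $|w(z)|=(2x/y)^4$. Moreover,
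\[
\Big|\frac{\lambda-z}{\lambda+z}\Big|^2=\frac{1-u}{1+u}\leq e^{-2u},\qquad u=\frac{2\lambda x}{\lambda^2+y^2},
\]
so $|B_\Gamma(z)|\leq e^{-x\tau_\Gamma(y)}\leq e^{-(T+\eta)x}$. The integrand is thus at most $Cy^{-4}x^4e^{-\eta x}+C\delta'e^{Ty}$. The contour has length $\pi y$, and (i) follows.

(ii) We pass a wave packet of frequency $y$ through the filter $B_\Gamma$, which to first order only translates it by $\tau=\tau_\Gamma(y)$. Fix a non-zero real function $\chi\in C_c^\infty(T-\eta,T)$ and put
\[
\phi(s)=\frac1{iy}\frac{\dif}{\dif s}\big(\chi(s+\tau)e^{iys}\big).
\]
This function is supported in $(0,\infty)$. Let $g_0$ be its convolution with all the measures $2\lambda e^{-\lambda s}\mathbf 1_{s>0}\dif s-\delta_0$, $\lambda\in\Gamma$. The Laplace transform of $g_0$ is $B_\Gamma$ times that of $\phi$, so it vanishes on $\Gamma\cup\{0\}$.

We have $B_\Gamma(i\omega)=e^{-i\Theta(\omega)}$, where $\Theta(\omega)=2\sum_{\lambda\in\Gamma}\arctan(\omega/\lambda)$ and $\Theta'=\tau_\Gamma$. With the convention $\hat\chi(t)=\int\chi(s)e^{-its}\dif s$, the function $g_1(s)=e^{i\Theta(y)-iys}g_0(s)$ has Fourier transform
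\[
\hat g_1(t)=(1+t/y)\,e^{-iE(t)}\hat\chi(t),\qquad E(t)=\Theta(y+t)-\Theta(y)-\tau t .
\]
Here $E(0)=E'(0)=0$ and, with $\omega=y+t$,
\[
|E''(t)|\leq\tau_\Gamma(\omega)\max_{\lambda\in\Gamma}\frac{2|\omega|}{\lambda^2+\omega^2}.
\]
For $|t|\leq y/2$ this is at most $16T/y$. For all $t$ it is at most $(1+y^6)Ty^2$, because $\Gamma\subset[y^{-2},\infty)$. Hence $|E|+|E'|+|E''|\leq C(1+|t|)^{11}/y$ everywhere.

Since $\hat\chi$ is a Schwartz function, $\hat g_1-\hat\chi$ and its first two derivatives have $L^2$ norm at most $C/y$. By Plancherel and Cauchy-Schwarz,
\[
\int(1+|s|)\,|g_1-\chi|\dif s\leq C/y .
\]
For large $y$ we therefore have $\int(1+s)|g_0|\dif s\leq C$ and $|\int\chi(s)e^{-iys}g_0(s)\dif s|\geq\|\chi\|_2^2/2$.

Let $g$ be the real or the imaginary part of $g_0/C$. Let $f$ be $\chi(s)\cos(ys)/(C'y)$ or $\chi(s)\sin(ys)/(C'y)$, with $C'$ large enough to make both 1-Lipschitz. For one of the four choices, $|\int fg\dif s|\geq c/y$. Take the positive and negative parts of $g$ as the densities of $\nu_+$ and $\nu_-$.
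\end{proof}

\begin{proof}[Proof of Theorem \ref{thm rates}]
\emph{The estimator.} Take $n=\lfloor c_1\sqrt L\rfloor$ in the definition of a pattern. Then $n^2r\leq n^3/m+n^2\leq(c_1^3+c_1^2)\log N$. For small $c_1$ and large $N$, Lemma \ref{lem stab} gives, for $\psi,\bar\psi\in\B$,
\begin{equation}\label{eq imp}
\|\Q_\psi-\Q_{\bar\psi}\|_1\leq2N^{-1/4}\quad\Longrightarrow\quad|\psi-\bar\psi|\leq N^{-1/10}\ \text{ on }\Sigma\cap(0,n^2/2].
\end{equation}
Let $\varepsilon_N$ be the supremum of $W(\psi,\bar\psi)$ over the pairs in $\B$ that satisfy the left side of \eqref{eq imp}.

Let $\hat\Q$ be the empirical distribution of the patterns in the data. Split them into $2r+2$ groups, each made of successive disjoint blocks of times. Within a group, the signal and data in each block form a stationary Markov chain. Successive blocks are linked by one step of $P_\psi$. So the transition operator has norm at most $\varrho=e^{-(1\wedge\lambda_*)/M}<1$ on centred square-integrable functions. By \cite[Theorem 1]{FJS}, the frequency of an event over $k$ steps of such a chain deviates from its mean by more than $t$ with probability at most $2\exp\{-2kt^2(1-\varrho)/(1+\varrho)\}$. There are $N^{o(1)}$ groups and patterns. Hence, for large $N$,
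\begin{equation}\label{eq conc}
\sup_{\psi\in\B}\Prb_\psi\big(\|\hat\Q-\Q_\psi\|_1>N^{-1/4}\big)\leq e^{-N^{1/3}}.
\end{equation}
Let $\hat\psi$ be any element of $\B$ with $\|\hat\Q-\Q_{\hat\psi}\|_1\leq N^{-1/4}$, or an arbitrary element if there is none. Since $W$ is bounded on $\B$, we obtain $\Rk\leq\varepsilon_N+Ce^{-N^{1/3}}$.

\emph{Upper bounds for $d\geq2$.} Fix a separation $\epsilon>0$. Put $\Lambda=c_2L$, with $c_2$ so small that $\Lambda\leq n^2/2$ and $(4/\epsilon+T+1)\Lambda\leq(\log N)/20$. By \eqref{eq imp} and Proposition \ref{prop res}(i), we have $\varepsilon_N\leq C/y$ whenever $1\leq y\leq\Lambda$ and some $\epsilon$-separated set $\Gamma\subset\Sigma\cap(0,\Lambda]$ has $\tau_\Gamma(y)\geq T+\eta$.

Lemma \ref{lem count}(b) now gives $\varepsilon_N\leq C/L$ for $d\geq3$ and in the Diophantine case. It gives $\varepsilon_N\leq L^{-1+o(1)}$ whenever some rate is irrational. For rational rates, $\Sigma$ lies in a lattice and is itself separated. Lemma \ref{lem count}(c) then allows $y=\Lambda e^{-v\sqrt{\log\Lambda}}$ for every $v>T/(2\kappa_-)$. Thus
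\[
\limsup\frac{\log(L\varepsilon_N)}{\sqrt{\log L}}\leq\frac T{2\kappa_-}.
\]

\emph{Lower bounds for $d\geq2$.} Now put $\Lambda=C_1L$ and $\Gamma=\Sigma\cap(0,\Lambda]$. By Proposition \ref{prop res}(ii) and Lemma \ref{lem close},
\begin{equation}\label{eq lower}
\Rk\geq c/y\qquad\text{whenever $y$ is large and }\tau_\Gamma(y)\leq T-\eta .
\end{equation}
If $d=2$, or if all rates are rational, then $\#\Gamma\leq C\Lambda$. So $\tau_\Gamma(y)\leq C\Lambda^2/y^2$, and $\Rk\geq c/L$. For $d=2$ with rational rates, Lemma \ref{lem count}(c) allows $y=\Lambda e^{-v\sqrt{\log\Lambda}}$ for every $v<T/(2\kappa_+)$. Thus
\[
\liminf\frac{\log(L\Rk)}{\sqrt{\log L}}\geq\frac T{2\kappa_+}.
\]
This completes (ii) and (iii).

For (iv) it remains to prove that $\Rk\geq c/\log N$, which we do by matching moments. Choose $[u-h,u+h]\subset(a,T)$ with $0<3h\leq u$, and let $k=\lceil3\log N\rceil$. Let $\sigma$ give mass $(-1)^i/k$ to the point $u+h\cos(i\pi/k)$ for $0\leq i\leq k$, with the two end masses halved. Then $\sigma$ has total variation one and, by the discrete orthogonality of cosines, annihilates polynomials of degree less than $k$. Taylor's formula gives, for $\lambda\geq0$,
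\[
\Big|\int(1-e^{-\lambda s})\,\sigma(\dif s)\Big|\leq e^{-\lambda(u-h)}\frac{(\lambda h)^k}{k!}\leq2^{-k}\leq N^{-2}.
\]
The atoms with $k/4\leq i\leq3k/4$ are at least $c/k$ away from their neighbours. Placing a tent of the appropriate sign over each of them gives a test function with $\int f\dif\sigma\geq c/k$. Apply Lemma \ref{lem close} with drift $1$, taking the positive and negative parts of $\sigma$ as L\'evy measures.

\emph{One signal.} By Lemma \ref{lem count}(a), \eqref{eq lower} applies with a fixed $y$. So $\Rk\geq c$.

For the range $[T/2,T]$ with $T\leq1$, rescale by $\psi^T(z)=T\psi(z/T)$. This preserves the drift and $\int s\,\nu(\dif s)$, and $\psi^T(1)\leq\psi(1)$. It turns $W$ for $[T/2,T]$ into $W$ for $[1/2,1]$, and $\Sigma$ into $T\Sigma$. For $y\geq1$,
\[
\tau_{T\Sigma}(y)=T^{-1}\tau_\Sigma(y/T)\asymp(Ty)^{-1/2}.
\]
We use Proposition \ref{prop res} on $[1/2,1]$ with $\eta=1/4$, so that its constants do not depend on $T$.

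Part (ii) applies to $T(\Sigma\cap(0,C_1L])$ with $y=C/T$ and $C$ large. Undoing the scaling and using Lemma \ref{lem close} gives $\Rk\geq cT$ for large $N$. Conversely, let $y=c/T$ with $c$ small, and suppose that $T\leq c$. Some fixed finite set $\Gamma\subset T\Sigma$ has $\tau_\Gamma(y)\geq2$. Part (i) and \eqref{eq imp} then give $\limsup_N\varepsilon_N\leq CT$. For $c<T\leq1$ this bound is trivial. The limit of $\Rk_{N,m}$ exists because the risk is non-increasing in $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm post}]
Let $\varepsilon_N$ and $\hat\Q$ be as in the previous proof. We follow Le Cam's testing argument (see \cite{GV}). All estimates are uniform in $\psi_0\in\B$.

In Algorithm \ref{alg dual}, each individual dies at rate at least $\lambda_*$ in operational time. Under $\psi_0$ it therefore survives $h$ steps with probability at most $e^{-h\psi_0(\lambda_*)}\leq\varrho^h$. Take $h=\lceil C\log N\rceil$ with $C$ large. With probability tending to one no individual survives that long, and then every $|\bs z_j|$ stays at most $n_1=mh$.

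Put $\epsilon=e^{-(\log N)^2}$ and
\[
{\cal U}=\big\{\psi\in\B:\ |\psi(\lambda_{\bs k})-\psi_0(\lambda_{\bs k})|\leq\epsilon\ \text{ for all }\bs k\in\{0,\ldots,n_1\}^d\big\}.
\]
Let $\psi\in{\cal U}$. By (D), while the counts are at most $n_1$, the laws of step 5 under $\psi$ and $\psi_0$ differ in total variation by at most $(Cn_1)^{Cn_1}\epsilon=o(1/N)$. Coupling the two runs gives
\begin{equation}\label{eq tv}
\sup_{\psi\in{\cal U}}\|\Prb_\psi-\Prb_{\psi_0}\|_1\to0 .
\end{equation}

Next we bound $\Pi({\cal U})$ from below. Represent $\psi_0$ by $(\xi_0,G_0)$ as in \eqref{eq param}. The functions $k_{\lambda_{\bs k}}$ with $\bs 0\neq\bs k\in\{0,\ldots,n_1\}^d$ are bounded by $Cn_1^2$ on $[0,1]$. They are H\"older continuous with exponent $\gamma=1\wedge\lambda_*$ and constant $Cn_1^4$. By Carath\'eodory's theorem, some probability measure $G_1$ with at most $J=(n_1+1)^d$ atoms gives them the same integrals as $G_0$.

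Divide $[0,1]$ into $q=\lceil\epsilon^{-2/\gamma}\rceil$ equal cells, and merge those not charged by $G_1$ into one set. Suppose that $|\xi-\xi_0|\leq\epsilon^2$, and that the masses given by $G$ and $G_1$ to this partition differ by at most $2\epsilon^2$ in $\ell^1$. Then $\psi\in{\cal U}$ for large $N$. Under $\Pi$ the masses have a Dirichlet law whose parameters sum to one. Its density is at least the product of the parameters, hence at least $q^{-J}/2$. The required set of masses contains a copy of the simplex scaled by $\epsilon^2$. Therefore
\[
\Pi({\cal U})\geq c\,\epsilon^{2}\,q^{-J}\epsilon^{2J}/J!\geq\exp\{-C(\log N)^{d+2}\}.
\]

Let ${\cal V}=\{\psi\in\B:\|\Q_\psi-\Q_{\psi_0}\|_1>2N^{-1/4}\}$. It contains every $\psi\in\B$ with $W(\psi,\psi_0)>\varepsilon_N$. Let $A$ be the event $\|\hat\Q-\Q_{\psi_0}\|_1\leq N^{-1/4}$. By \eqref{eq conc}, $\Prb_{\psi_0}(A)\to1$, and $\Prb_\psi(A)\leq e^{-N^{1/3}}$ for $\psi\in{\cal V}$. The mixture $\bar\Prb=\int\Prb_\psi\,\Pi(\dif\psi\mid{\cal U})$ is at most $\Pi({\cal U})^{-1}$ times the prior predictive law. Hence
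\[
\bar\E\big[\mathbf 1_A\,\Pi({\cal V}\mid Y_0,\ldots,Y_{N-1})\big]\leq\frac1{\Pi({\cal U})}\int_{\cal V}\Prb_\psi(A)\,\Pi(\dif\psi)\longrightarrow0 .
\]
By \eqref{eq tv} the same holds under $\Prb_{\psi_0}$, which proves the theorem.
\end{proof}

\end{document}
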